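\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{On the implicit regularization and conservation laws of SGD with orthogonal symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD), at finite step size and with its actual sampling noise, when every sample loss is invariant under a compact group of orthogonal maps. We attach to the group one polynomial $\delta$, which vanishes exactly on the boundary of the orbit space, and prove that it has only real roots along every gradient step from a generic point. This has two consequences.
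First, suppose the sample gradients are $\ell$-Lipschitz and the step size is below $1/\ell$. If the orbit space has boundary, then for any data the mean of $\delta^{1/\deg\delta}$ after a stochastic step is at most its value after a full-batch step. If there is no boundary, the only continuous functions bounded below with this property are the constants.
Second, every bounded quotient of a polynomial by a power of $\delta$ is conserved at every step size. This list is complete for the class of all invariant losses: two generic points are joined by gradient steps on such losses if and only if all these quotients agree.
The proofs continue a gradient step to imaginary step size and apply the Kempf--Ness theorem.
\end{abstract}

\section{Introduction}

An over-parameterized model can fit its data in many ways, so what it learns depends on the training algorithm. This implicit regularization is believed to be shaped both by the architecture and by the sampling noise of stochastic gradient descent (SGD).

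Menon, Stromme and Vacher~\cite{MSV} proposed to study these two influences together, through symmetry. They replace SGD by a Langevin diffusion whose noise is damped along the orbits of a group of isometries. For an invariant initial law, and with the damping switched off near singular orbits and near infinity, they show that it acts as a penalty on the log volume of the orbit. They suggest that a choice of architecture may thus amount to a choice of regularizer.

Gradient noise, however, is not a projected Brownian motion. It is anisotropic, it depends on the data, and it enters through steps of finite size. In this paper we ask what a symmetry group imposes on SGD itself, uniformly over all data. It might impose a function that the noise always lowers, or a function that never changes. We show that for orthogonal symmetries both are governed by a single polynomial, which in general is not a power of the orbit volume.

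\paragraph*{SGD with a group symmetry.}
Let $f(x)=\E_{z\sim\mc P}[L(x,z)]$, where each sample loss $L(\cdot,z)$ is invariant under a closed group $G\subset O(d)$. We consider
\begin{equation}\label{eqn:sgd}
x_{n+1}=x_n-\eta\nabla L(x_n,z_n),
\end{equation}
with $z_n\sim\mc P$ independent. A sample $z$ may be a minibatch, and $L$ may include weight decay. The initial point is \emph{principal}, meaning that its stabilizer is as small as possible. This holds for almost every point. The central object of the paper is the \emph{discriminant}
$$
\delta:=\gcd\{\text{invariant polynomials vanishing at all non-principal points}\}.
$$

\paragraph*{Main contribution.}
Theorem~\ref{thm:roots} states that, for every closed $G\subset O(d)$, every invariant loss $L$ and every principal $x$, the polynomial $t\mapsto\delta(x-t\nabla L(x))$ has only real roots. It also identifies the zero set of $\delta$ as the boundary of the orbit space $\R^d/G$.

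Theorem~\ref{thm:regularizer} deduces a dichotomy for losses with $\ell$-Lipschitz gradients and $\eta<1/\ell$. If $\R^d/G$ has boundary, then $\rho:=\delta^{1/\deg\delta}$ satisfies
$$
\E[\rho(x-\eta\nabla L(x,z))]\leqslant\rho(x-\eta\nabla f(x))
$$
for all data. If it has no boundary, then no non-constant continuous function that is bounded below has this property. In this sense a symmetry selects a regularizer exactly when its orbit space has boundary.

Theorem~\ref{thm:conservation} determines what the symmetry forces SGD to remember. There is a map $\Phi=p/\delta^k$, with $p$ polynomial and $\|p\|=\delta^k$, such that two principal points are joined by gradient steps on invariant losses if and only if $\Phi$ agrees at them. Every quantity conserved for all invariant losses is therefore a function of $\Phi$. The same holds locally for $C^1$ conserved quantities of gradient flow.

\paragraph*{Organization of the paper.}
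Section~\ref{sec:prelim} recalls background on orbit spaces and introduces $\delta$. Section~\ref{sec:main} states the results, gives examples, and compares $\delta$ with the orbit volume. Section~\ref{sec:overview} explains the method. Complete proofs are in the Appendix.

\paragraph*{Related work.}
Noise-induced bias has been computed for particular models. These include diagonal linear networks~\cite{PPF} and two-layer linear networks, where Varre, Sagitova and Flammarion~\cite{VSF} found that a determinant decays under an SDE model of SGD. Yi and You~\cite{YY} note a related decrease of a Gram determinant under small rank-one steps. These determinants are the closest precursors of $\delta$; see Example~\ref{ex:factorization}. The works~\cite{CKYG,Ziyin} show that SGD preserves the fixed sets of symmetries and give local conditions under which noise makes them attractive. Theorem~\ref{thm:regularizer} is global, covers every compact group, and has a converse.

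The familiar conserved quantities of gradient flow are the charges $\langle x,Ax\rangle$ of symmetric generators $A$~\cite{Kunin}. The generators of our groups are skew, so these charges vanish. Marcotte, Gribonval and Peyr\'e~\cite{MGP} count local conservation laws by a Lie algebra rank, and Nguyen and Mont\'ufar~\cite{NM} extend this framework. Yi and You~\cite{YY} determine the laws that survive finite steps for linear networks, ReLU networks and transformers, under conditions on widths and ranks. These works compute or verify a rank for each architecture. Theorem~\ref{thm:conservation} gives one global description for all orthogonal symmetries, with no rank condition.

In geometry, Guichardet~\cite{Gui} showed that a molecule with enough atoms can be rotated arbitrarily by motions of zero angular momentum. Wilking~\cite{Wil} proved a general connectivity theorem for curves orthogonal to a foliation in positive curvature. His curves may turn at singular points, which SGD cannot do. The case $\delta=1$ of Theorem~\ref{thm:conservation} is close to these results, and the main difficulty lies in the case with boundary. The dichotomy of Theorem~\ref{thm:regularizer} also has geometric antecedents. The distance to the boundary is concave in non-negative curvature~\cite{Per}, and almost every geodesic of a quotient avoids the strata of codimension two or more~\cite{LT}. To our knowledge, Theorems~\ref{thm:roots} and~\ref{thm:conservation} are new for general $G$.

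Our main tool is the Kempf--Ness theorem~\cite{KN,Sch}. It was applied to real orbit spaces by Procesi and Schwarz~\cite{PS}, and to deep linear networks by Lindsey and Menon~\cite{LM}. Identifying the states of zero angular momentum with the Kempf--Ness set is standard in symplectic reduction. Following a geodesic for an imaginary time is the idea behind adapted complex structures~\cite{LS}.

\paragraph*{Notation.}
We write $\g$ for the Lie algebra of $G$, $\mc O_x$ for the orbit of $x$, and $G_x$ for its stabilizer. The subspace of $\R^d$ fixed by a subgroup $K$ is $\Fix(K)$. The law of a random variable $X$ is $\mc L(X)$.

\section{Preliminaries}\label{sec:prelim}

We refer to~\cite{Bre,AB} for compact group actions and to~\cite{BCR} for semialgebraic sets and their dimension.

\subsection{The symmetry assumption and horizontal spaces}

\begin{assumption}[Invariant sample losses]\label{assum:invariant}
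The group $G\subset O(d)$ is closed. The loss $L$ is measurable, and each $L(\cdot,z)$ is $C^1$ and $G$-invariant.
\end{assumption}

This assumption is in force throughout. The group may be disconnected or finite. We call $(L,\mc P)$ an \emph{$\ell$-smooth problem} if, in addition, each $\nabla L(\cdot,z)$ is $\ell$-Lipschitz and $L(0,z)$, $\nabla L(0,z)$ are integrable.

The gradient at $x$ of an invariant function lies in the \emph{horizontal space}
$$
H_x:=(T_x\mc O_x)^\perp=\{h\in\R^d:\langle Ax,h\rangle=0\text{ for all }A\in\g\}.
$$
Since the elements of $\g$ are skew, $x\in H_x$, and
\begin{equation}\label{eqn:plane}
h\in H_x\quad\Longrightarrow\quad y'\in H_y\ \text{ for all }y,y'\in\spn(x,h).
\end{equation}
In particular, $y\in H_x$ if and only if $x\in H_y$. The space $H_x$ meets every orbit, since it contains any point of that orbit closest to $x$.

\subsection{Strata and the boundary of the orbit space}

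We use the following consequences of the slice theorem; see also~\cite[Section 2]{GL}. There are finitely many conjugacy classes of stabilizers. The points with a given class form a semialgebraic submanifold, called a \emph{stratum}. Its tangent space at $y$ is
$$
T_y\mc O_y\oplus F_y,\qquad F_y:=H_y\cap\Fix(G_y).
$$
A point $y$ is principal if and only if $F_y=H_y$. The set $\R^d_\pr$ of principal points is open and dense. If $K$ is a non-principal stabilizer, then $\Fix(K)$ contains no principal point.

Let $c$ be the codimension of a principal orbit. Then $e(y):=c-\dim F_y$ is the codimension, in $\R^d/G$, of the stratum of $y$. It vanishes exactly at principal points. We set
$$
\mc B:=\text{the closure of }\{y\in\R^d:e(y)=1\},
$$
and say that $\R^d/G$ \emph{has boundary} if $\mc B\neq\emptyset$. For connected simple groups, the representations with boundary are listed in~\cite{GKW}.

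Let $q_1,\dots,q_s$ be homogeneous generators, of positive degree, of the algebra of invariant polynomials. The non-empty fibers of $\pi:=(q_1,\dots,q_s)\colon\R^d\to\R^s$ are the orbits. Moreover,
\begin{equation}\label{eqn:span}
\spn\{\nabla q_1(y),\dots,\nabla q_s(y)\}=F_y,
\end{equation}
see~\cite{PS}. Indeed, the slice theorem realizes each vector of $F_y$ as the gradient of a smooth invariant function, which can be approximated by polynomials and averaged over $G$. Hence the non-principal points form the algebraic set $\{\operatorname{rank}d\pi<c\}$. It also follows that, from a principal $x$, the possible results of one gradient step on an invariant loss are exactly the points of $H_x$.

The map $x\mapsto x-t\nabla L(x,z)$ commutes with $G$, so it can only enlarge stabilizers. When it is injective it preserves them. Thus, in an $\ell$-smooth problem,
\begin{equation}\label{eqn:stay}
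x\in\R^d_\pr,\ |t|<1/\ell\quad\Longrightarrow\quad x-t\nabla L(x,z)\in\R^d_\pr\ \text{ and }\ x-t\nabla f(x)\in\R^d_\pr.
\end{equation}

\subsection{The discriminant}

Let $\mc I$ be the set of invariant real polynomials that vanish on $\R^d\setminus\R^d_\pr$. Let $\delta$ be their greatest common divisor in the ring of all real polynomials on $\R^d$, and put $D:=\deg\delta$.

\begin{lemma}[Basic properties of $\delta$]\label{lem:delta}
With a suitable choice of sign, $\delta$ is homogeneous, invariant, non-negative, and positive on $\R^d_\pr$.
\end{lemma}

We normalize $\max_{\|x\|=1}\delta(x)=1$, and put $\rho:=\delta^{1/D}$ when $D>0$. Finally, let
$$
\mc H:=\{(x,h):x\in\R^d_\pr,\ h\in H_x\}.
$$
This is a real-analytic vector bundle whose total space has dimension $d+c$.

\begin{lemma}[Generic horizontal lines]\label{lem:generic}
For a dense set of $(x,h)\in\mc H$, every point $y$ of the line $x+\R h$ has $e(y)\leqslant1$.
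\end{lemma}

Lemma~\ref{lem:generic} is a version of a result of~\cite{LT}. Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Main results}\label{sec:main}

\subsection{Main results and examples}

\begin{theorem}[The discriminant has real roots along gradient steps]\label{thm:roots}
Let $G\subset O(d)$ be closed.
\begin{enumerate}
\item[(a)] For every $(x,h)\in\mc H$ there are real numbers $\lambda_1(x,h),\dots,\lambda_D(x,h)$ such that
\begin{equation}\label{eqn:factor}
\delta(x-th)=\delta(x)\prod_{i=1}^D\big(1-t\lambda_i(x,h)\big)\qquad\text{for all }t.
\end{equation}
\item[(b)] A homogeneous invariant polynomial with no zero on $\R^d_\pr$ has only real roots along all these lines if and only if it divides a power of $\delta$.
\item[(c)] The zero set of $\delta$ in $\R^d$ is $\mc B$. In particular, $D>0$ if and only if $\R^d/G$ has boundary.
\end{enumerate}
\end{theorem}

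When $D>0$, differentiating~\eqref{eqn:factor} at $t=0$ gives
\begin{equation}\label{eqn:derivatives}
\langle\nabla\log\rho(x),h\rangle=\frac1D\sum_i\lambda_i(x,h),\qquad
\|h\|_x^2:=-\nabla^2\log\rho(x)[h,h]=\frac1D\sum_i\lambda_i(x,h)^2.
\end{equation}
So $\|\cdot\|_x^2$ is a non-negative quadratic form on $H_x$. We measure the gradient noise by
$$
\sigma^2(x):=\E\|\nabla L(x,z)-\nabla f(x)\|_x^2.
$$

We call a continuous function $R\colon\R^d_\pr\to\R$ a \emph{universal regularizer} if it is bounded below and
\begin{equation}\label{eqn:universal}
\E[R(x-\eta\nabla L(x,z))]\leqslant R(x-\eta\nabla f(x))
\end{equation}
for every $\ell>0$, every $\ell$-smooth problem, every $0<\eta<1/\ell$ and every principal $x$. Both sides are defined by~\eqref{eqn:stay}.

\begin{theorem}[When symmetry selects a regularizer]\label{thm:regularizer}
Let $G\subset O(d)$ be closed.
\begin{enumerate}
\item[(a)] If $\R^d/G$ has boundary, then $\rho$ is a non-constant universal regularizer. Moreover, for every $\ell$-smooth problem, $0<\eta<1/\ell$ and principal $x$,
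\begin{equation}\label{eqn:gain}
\E[\log\rho(x-\eta\nabla L(x,z))]\leqslant\log\rho(x-\eta\nabla f(x))-\frac{\eta^2}{8}\sigma^2(x).
\end{equation}
\item[(b)] If $\R^d/G$ has no boundary, then every universal regularizer is constant.
\end{enumerate}
\end{theorem}

For principal $x$ and $y$, write $x\sim y$ if $y$ is reached from $x$ by finitely many gradient steps. Each step may use its own invariant loss and its own step size, however large. The intermediate points are then principal too. By~\eqref{eqn:plane} and~\eqref{eqn:span}, this is an equivalence relation, and polynomial losses suffice. A \emph{conservation law} is a function on $\R^d_\pr$ that is constant on its classes. No regularity is required.

\begin{theorem}[All conservation laws]\label{thm:conservation}
Let $G\subset O(d)$ be closed.
\begin{enumerate}
\item[(a)] If $p$ is a polynomial and $p/\delta^k$ is bounded on $\R^d_\pr$, then $p/\delta^k$ is a conservation law.
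\item[(b)] There are an integer $k\geqslant0$, an orthogonal representation $U$ of $G$, and an equivariant polynomial map $p\colon\R^d\to U$ with $\|p\|=\delta^k$, with the following properties. The map $\Phi:=p/\delta^k$ is a submersion of $\R^d_\pr$ onto a single $G$-orbit, and
$$
x\sim y\iff\Phi(x)=\Phi(y).
$$
The number of steps needed is bounded in terms of $G$ alone. In particular, every conservation law is a function of $\Phi$.
\item[(c)] At every principal $x$, the fields $\nabla q_1,\dots,\nabla q_s$ and their iterated Lie brackets span $\ker d\Phi_x$. Hence a $C^1$ function on an open subset of $\R^d_\pr$ that is conserved by all invariant gradient flows is locally a function of $\Phi$.
\end{enumerate}
\end{theorem}

We make three remarks. First, Theorem~\ref{thm:conservation} turns a dynamical question into an algebraic one. Each identity $\delta^k=\sum_ip_i^2$ yields conserved quantities $p_ip_j/\delta^k$. Conversely, a complete set of them comes from the single identity $\delta^{2k}=\|p\|^2$.

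Second, if there is no boundary then $\Phi$ is a bounded polynomial, hence constant. Such a symmetry imposes neither a regularizer nor a conservation law, and any principal point can be trained into any other.

Third, Theorems~\ref{thm:regularizer}(a) and~\ref{thm:conservation}(a) apply to any model whose symmetries include $G$. The converse statements concern the class of all $G$-invariant losses. A model with further structure may have further regularizers or conserved quantities.

We now give examples, with details in Appendix~\ref{app:examples}. The first two contain the three examples of~\cite{MSV}.

\begin{example}[Radial and spectral losses]\label{ex:polar}
For $SO(d)$ acting on $\R^d$ with $d\geqslant2$, we have $\delta=\|x\|^2$ and $\Phi=xx^\top/\|x\|^2$. For $O(m)$ acting by conjugation on symmetric matrices with eigenvalues $\mu_i$, we have $\delta\propto\prod_{i<j}(\mu_i-\mu_j)^2$, and $\Phi$ records the unordered eigenlines. In both cases the orbit volume is proportional to a power of $\delta$. So the regularizer of~\cite{MSV} is lowered by the noise of SGD itself.
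\end{example}

\begin{example}[Matrix factorization]\label{ex:factorization}
Let $O(r)$ act on $X\in\R^{m\times r}$ by right multiplication, so that losses are functions of $XX^\top$. Stacking the two factors shows that this includes every loss of a product $W_1W_2^\top$. If $r<m$, there is no boundary. If $r\geqslant m$, then
$$
\delta\propto\det(XX^\top),\qquad\Phi\propto X^\top(XX^\top)^{-1}X.
$$
Thus a universal regularizer appears exactly at the over-parameterization threshold $r=m$. It is proportional to the geometric mean of the singular values, and $\Phi$ records the row space. A gradient has the form $SX$ with $S$ symmetric, and $\|SX\|_X^2=\tr(S^2)/m$.
\end{example}

\begin{example}[A linear recurrent model]\label{ex:recurrent}
Consider the model $s_{t+1}=Ms_t+vu_t$ with output $v^\top s_t$, where $M$ is a symmetric $m\times m$ matrix and $v\in\R^m$. The group $O(m)$ acts by $(M,v)\mapsto(gMg^\top,gv)$, and
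$$
\delta\propto\det[v,Mv,\dots,M^{m-1}v]^2=\det\big(v^\top M^{i+j}v\big)_{0\leqslant i,j<m}.
$$
This is the Hankel determinant of the impulse response. It vanishes exactly when fewer than $m$ states suffice, so here the noise favors models of lower order. All conservation laws are constant.
\end{example}

\begin{example}[A conserved phase]\label{ex:phase}
Let $U(m)$ act on $X\in\C^{m\times m}$ by right multiplication. Then $\delta\propto|\det X|^2$ and $\Phi=(\det X)^2/|\det X|^2$. For $m\geqslant2$ the classes are curved hypersurfaces, so conservation laws need not come from invariant linear subspaces.
\end{example}

\subsection{Orbit volume and long-run behavior}

The action is \emph{polar} if $H_x$ is orthogonal to the orbits at each of its points, for one (equivalently, every) principal $x$. This is the case in Example~\ref{ex:polar}.

\begin{prop}[Comparison with the orbit volume]\label{prop:volume}
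Suppose $c<d$. On $\R^d_\pr$, the function $(\vol\mc O_x)^2$ equals a homogeneous invariant polynomial. This polynomial divides a power of $\delta$ if and only if the action is polar. In that case $(\vol\mc O_x)^{1/(d-c)}$ is a universal regularizer.
\end{prop}

Outside the polar case, noise can raise the volume. Take $m=r=2$ in Example~\ref{ex:factorization}, so that $\vol\mc O_X\propto\|X\|_F$. Let $L=\pm\frac12\tr(\operatorname{diag}(1,-1)XX^\top)$ with a fair sign, so that $f=0$. One step from $X=I$ multiplies the volume by $\sqrt{1+\eta^2}$ and multiplies $\rho$ by $\sqrt{1-\eta^2}$. This does not contradict~\cite{MSV}, whose baseline is isotropic Langevin dynamics. Our baseline is gradient descent.

The gain from each step accumulates along a trajectory.

\begin{corollary}[Collapse to the boundary]\label{cor:collapse}
Suppose $\R^d/G$ has boundary. Run~\eqref{eqn:sgd} on an $\ell$-smooth problem, with $0<\eta<1/\ell$ and $x_0$ principal. Put $\tau:=\langle\nabla\log\rho,\nabla f\rangle$. Then, almost surely,
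$$
\limsup_{n\to\infty}\frac1n\log\dist(x_n,\mc B)\leqslant-\liminf_{n\to\infty}\frac1n\sum_{j<n}\Big(\eta\,\tau(x_j)+\frac{\eta^2}4\sigma^2(x_j)\Big).
$$
If $f+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\geqslant0$, then $\tau\geqslant-\kappa$. If also $\sigma^2\geqslant\sigma_0^2>4\kappa/\eta$ on $\R^d_\pr$, then $x_n$ approaches $\mc B$ exponentially fast.
\end{corollary}

In Example~\ref{ex:factorization}, a uniform lower bound on $\sigma^2$ holds when the random part of $S$ is non-zero and does not depend on $X$.

When the iterates instead reach an equilibrium and the noise is non-degenerate, $\Phi$ is all they remember.

\begin{corollary}[Arbitrary initialization]\label{cor:ergodic}
Let $(x_n)$ be a Markov chain on $\R^d_\pr$ whose transition kernel commutes with $G$. Suppose that the transition law from each $x$ has the same null sets as Lebesgue measure on $H_x$, and that a stationary distribution on $\R^d_\pr$ exists. Then each non-empty level set $\{\Phi=u\}$ carries a unique stationary distribution $\nu_u$. For every initial law,
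$$
\mc L(x_n)\to\E[\nu_{\Phi(x_0)}]\quad\text{in total variation.}
$$
The limit is $G$-invariant if and only if $\Phi(x_0)$ is uniformly distributed on its orbit.
\end{corollary}

The hypotheses on the kernel hold for~\eqref{eqn:sgd} if the sample gradient has a positive density on $H_x$. They also hold for the Euler scheme of the fully projected Langevin dynamics of~\cite{MSV}. The existence of a stationary distribution is a separate assumption.

\section{Proof overview: gradient steps of imaginary size}\label{sec:overview}

\subsection{Gradient steps as complex points}

We encode a point $x$ and a direction $h\in H_x$ as the complex vector $x+ih$. Let
$$
\mc M:=\{x+ih\in\C^d:x\in\R^d,\ h\in H_x\}.
$$
By~\eqref{eqn:plane}, this closed set is stable under complex scalars. Let $G_\C=\{ge^{iA}:g\in G,\ A\in\g\}$ be the complexification of $G$. Invariant polynomials extend to $G_\C$-invariant polynomials on $\C^d$. For $A\in\g$,
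\begin{equation}\label{eqn:moment}
\frac{d}{dt}\Big|_{t=0}\|e^{itA}(x+ih)\|^2=4\langle Ax,h\rangle.
\end{equation}
So $\mc M$ is the set of critical points of the norm on $G_\C$-orbits, and the following classical theorem applies.

\begin{theorem}[Kempf--Ness~\cite{KN,Sch}]\label{thm:KN}
The closure of every $G_\C$-orbit in $\C^d$ meets $\mc M$. Two points of $\mc M$ with the same image under $\pi\colon\C^d\to\C^s$ lie on the same $G$-orbit.
\end{theorem}

Define
\begin{align*}
\mc M_\pr&:=\{x+ih\in\mc M:\spn(x,h)\text{ contains a principal point}\},\\
\Omega&:=\{\zeta\in\C^d:q(\zeta)\neq0\text{ for some }q\in\mc I\}.
\end{align*}
The set $\mc M_\pr$ is the union over $\theta\in\R$ of the sets $e^{i\theta}\{x+ih:(x,h)\in\mc H\}$, each open in $\mc M$. It is therefore a real-analytic manifold of dimension $d+c$. The set $\Omega$ is Zariski open, hence connected.

\begin{prop}[Imaginary steps fill $\Omega$]\label{prop:key}
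We have $\Omega\cap\mc M=\mc M_\pr$. The action map $G_\C\times\mc M_\pr\to\Omega$ is a surjective real-analytic submersion.
\end{prop}

The proof is in Appendix~\ref{app:roots}. Since $\delta$ divides every element of $\mc I$, it has no zero on $\Omega$. A step of non-real size from a principal point lands in $\mc M_\pr\subset\Omega$, so such a step size is never a root.

\subsection{From real roots to regularization}

To compare a stochastic step with a full-batch step, we need $\delta$ only on the span of $x$, $\nabla f(x)$ and $\nabla L(x,z)$. On that span it is a determinant, by the solution of the Lax conjecture.

\begin{theorem}[Helton--Vinnikov~\cite{HV}, Lewis--Parrilo--Ramana~\cite{LPR}]\label{thm:lax}
Let $P$ be a real homogeneous polynomial of degree $D$ in three variables, with $P(1,0,0)=1$. Suppose $a\mapsto P(a,b,b')$ has only real roots for all real $b,b'$. Then $P(a,b,b')=\det(aI+bB+b'C)$ for some real symmetric $D\times D$ matrices $B,C$.
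\end{theorem}

Theorem~\ref{thm:regularizer}(a) then follows from the concavity of $\log\det$ and $\det^{1/D}$. For part (b), a universal regularizer is concave along horizontal lines. Without boundary, generic lines never leave $\R^d_\pr$, and a concave function on a whole line that is bounded below is constant. Details are in Appendix~\ref{app:regularizer}.

\subsection{Constructing the conserved map}

The group $G$ permutes the classes of $\sim$ transitively. A dimension count shows that the stabilizer of a class is closed, so the classes are the fibers of some real-analytic equivariant map $\Phi$. The main point is that $\Phi$ is rational.

Since $\Phi$ is unchanged by real steps, we declare it unchanged by imaginary steps, and extend it by $G_\C$-equivariance. Proposition~\ref{prop:key} shows that this defines a single-valued holomorphic map on all of $\Omega$. A single-valued algebraic function is rational, and its denominator can vanish only outside $\Omega$. This forces the denominator to divide a power of $\delta$. Details are in Appendix~\ref{app:conservation}.

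\section{Discussion}

For orthogonal symmetries, the suggestion of~\cite{MSV} that a symmetry selects a regularizer has an exact form for SGD. It holds, in the sense of~\eqref{eqn:universal}, precisely when the orbit space has boundary. The polynomial defining that boundary supplies the regularizer, and the ways of writing its powers as sums of squares supply all conservation laws.

Three limitations remain. The rescaling symmetries of ReLU networks and the general linear symmetries of attention are not compact, and our results see only their orthogonal subgroups. Inequality~\eqref{eqn:gain} compares single steps from a common point, not two whole trajectories. Finally, we give no bound on the exponent $k$ in Theorem~\ref{thm:conservation}. In all our examples the classes are cut out by linear equations and phases of complex polynomials, and we do not know whether this holds for every $G$.

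\begin{thebibliography}{CKYG23}\small
\bibitem[AB15]{AB} M. Alexandrino and R. Bettiol. \emph{Lie Groups and Geometric Aspects of Isometric Actions}. Springer, 2015.
\bibitem[BCR98]{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Bre72]{Bre} G. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem[CKYG23]{CKYG} F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[GKW21]{GKW} C. Gorodski, A. Kollross and B. Wilking. Actions on positively curved manifolds and boundary in the orbit space. arXiv:2112.00513.
\bibitem[GL14]{GL} C. Gorodski and A. Lytchak. On orbit spaces of representations of compact Lie groups. \emph{J. Reine Angew. Math.} 691, 2014.
\bibitem[Gui84]{Gui} A. Guichardet. On rotation and vibration motions of molecules. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 40, 1984.
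\bibitem[HV07]{HV} J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.} 60, 2007.
\bibitem[KN79]{KN} G. Kempf and L. Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, Springer, 1979.
\bibitem[KS15]{KS} A. Kulik and M. Scheutzow. A coupling approach to Doob's theorem. \emph{Rend. Lincei Mat. Appl.} 26, 2015.
\bibitem[KSG+21]{Kunin} D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}, 2021.
\bibitem[LM25]{LM} K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. Preprint, 2025.
\bibitem[LPR05]{LPR} A. Lewis, P. Parrilo and M. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.} 133, 2005.
\bibitem[LS91]{LS} L. Lempert and R. Sz\H{o}ke. Global solutions of the homogeneous complex Monge--Amp\`ere equation and complex structures on the tangent bundle of Riemannian manifolds. \emph{Math. Ann.} 290, 1991.
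\bibitem[LT10]{LT} A. Lytchak and G. Thorbergsson. Curvature explosion in quotients and applications. \emph{J. Differential Geom.} 85, 2010.
\bibitem[MGP23]{MGP} S. Marcotte, R. Gribonval and G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}, 2023.
\bibitem[MSV26]{MSV} G. Menon, A. J. Stromme and A. Vacher. On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257.
\bibitem[Nag66]{Nag} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18, 1966.
\bibitem[NM26]{NM} K. Nguyen and G. Mont\'ufar. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549.
\bibitem[Per91]{Per} G. Perelman. Alexandrov's spaces with curvatures bounded from below II. Preprint, 1991.
\bibitem[PPF21]{PPF} S. Pesme, L. Pillaud-Vivien and N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. \emph{NeurIPS}, 2021.
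\bibitem[PS85]{PS} C. Procesi and G. Schwarz. Inequalities defining orbit spaces. \emph{Invent. Math.} 81, 1985.
\bibitem[Rad69]{Rad} H. Radjavi. Products of Hermitian matrices and symmetries. \emph{Proc. Amer. Math. Soc.} 21, 1969.
\bibitem[Sch89]{Sch} G. Schwarz. The topology of algebraic quotients. In \emph{Topological Methods in Algebraic Transformation Groups}, Progr. Math. 80, Birkh\"auser, 1989.
\bibitem[VSF24]{VSF} A. Varre, M. Sagitova and N. Flammarion. SGD vs GD: rank deficiency in linear networks. \emph{NeurIPS}, 2024.
\bibitem[Wil07]{Wil} B. Wilking. A duality theorem for Riemannian foliations in nonnegative sectional curvature. \emph{Geom. Funct. Anal.} 17, 2007.
\bibitem[YY26]{YY} J. Yi and L. You. Lost in discretization: which conservation laws survive gradient steps? arXiv:2612.47272.
\bibitem[Ziy24]{Ziyin} L. Ziyin. Symmetry induces structure and constraint of learning. \emph{ICML}, 2024.
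\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
The non-principal points form a cone, so $\mc I$ is spanned by homogeneous polynomials and $\delta$ is homogeneous. The sum of the squares of the $c\times c$ minors of $d\pi$ is invariant. By~\eqref{eqn:span}, it lies in $\mc I$ and is positive on $\R^d_\pr$. Hence $\delta$ has no zero on $\R^d_\pr$.

Let $\varpi$ be an irreducible factor of $\delta$ that changes sign. Its zero set has dimension $d-1$ and contains no principal point. It therefore contains an open piece of a stratum of dimension $d-1$. Given a non-zero $q\in\mc I$, write $q=\varpi^jq'$ with $\varpi\nmid q'$. The common zeros of two coprime polynomials have dimension at most $d-2$. So we can choose $y$ in this piece with $q'(y)\neq0$ and $\xi:=\nabla\varpi(y)\neq0$.

The vector $\xi$ spans the normal line of the stratum, which is the orthogonal complement of $F_y$ in $H_y$. Some element of $G_y$ therefore maps $\xi$ to $-\xi$. Thus $t\mapsto q(y+t\xi)$ is even. It vanishes to order exactly $j$ at $0$, so $j$ is even.

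It follows that every such $\varpi$ has even multiplicity in $\delta$, and we may take $\delta\geqslant0$. For $g\in G$, the polynomial $\delta\circ g$ is also a greatest common divisor of $\mc I$. It is non-negative and has the same maximum on the unit sphere, so it equals $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $S$ be a connected component of a stratum with $e\geqslant2$. The pairs $(x,y)$ with $y\in S$ and $x\in H_y$ form a manifold of dimension
$$
(\dim\mc O_y+c-e)+(d-\dim\mc O_y)=d+c-e.
$$
If $(x,h)\in\mc H$ and $y=x+th\in S$, then $t\neq0$, $x\in H_y$ by~\eqref{eqn:plane}, and $h=(y-x)/t$. So these pairs $(x,h)$ lie in a smooth image of a manifold of dimension $d+c-e+1<\dim\mc H$. They form a null set, and there are finitely many $S$.
\end{proof}

\section{The discriminant has real roots}\label{app:roots}

\subsection{Useful calculations}

We record three facts.

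First, \emph{$\pi$ is proper on $\mc M$}. By Theorem~\ref{thm:KN}, the only point of $\mc M$ where $\pi$ vanishes is $0$. So the one-homogeneous function $\sum_j|q_j|^{1/\deg q_j}$ is bounded below by a positive multiple of the norm on the closed cone $\mc M$.

Second, for $A\in\g$,
\begin{equation}\label{eqn:convex}
\zeta\in\mc M\ \text{ and }\ e^{iA}\zeta\in\mc M\quad\Longrightarrow\quad A\zeta=0.
\end{equation}
Indeed, $iA$ is Hermitian, so $t\mapsto\|e^{itA}\zeta\|^2$ has second derivative $4\|Ae^{itA}\zeta\|^2$. By~\eqref{eqn:moment}, its first derivative vanishes at $t=0$ and at $t=1$.

Third, \emph{a complex polynomial with no zero on $\Omega$ divides a power of $\delta$}. Every $q\in\mc I$ vanishes on the zero set of each of its irreducible factors. By the Nullstellensatz, each such factor divides every $q\in\mc I$. It then divides $\delta$, because greatest common divisors do not change when the field is extended.

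\subsection{Proof of Proposition~\ref{prop:key}}

\emph{The inclusion $\Omega\cap\mc M\subset\mc M_\pr$.} If $\spn(x,h)$ contains no principal point, then every $q\in\mc I$ vanishes on it, and so also at $x+ih$.

\emph{The inclusion $\mc M_\pr\subset\Omega$.} The set $\Omega$ is stable under non-zero complex scalars, so it suffices to treat $\zeta=x+ih$ with $(x,h)\in\mc H$. Suppose $\zeta\notin\Omega$.

Let $K_1,\dots,K_r$ represent the classes of non-principal stabilizers. If for each $j$ some invariant polynomial vanished on $\Fix(K_j)$ but not at $\zeta$, then their product would lie in $\mc I$ and not vanish at $\zeta$. So for some $K=K_j$, every invariant polynomial vanishing on $\Fix(K)$ vanishes at $\zeta$.

Let $Y\subset\C^d$ be the complex span of $\Fix(K)$. Splitting complex coefficients into real and imaginary parts, we find that $\pi(\zeta)$ lies in the Zariski closure of $\pi(Y)$. The set $\pi(Y)$ is constructible, so this is also its Euclidean closure. Choose $\zeta_n=x_n+ih_n\in Y$ with $\pi(\zeta_n)\to\pi(\zeta)$. We may assume that $\zeta_n$ has least norm in the closed set $Y\cap\pi^{-1}(\pi(\zeta_n))$.

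For $A\in\g$, let $\bar A$ be the average of $gAg^{-1}$ over $g\in K$. It commutes with $K$, so $e^{it\bar A}$ preserves that closed set. By~\eqref{eqn:moment}, $\langle\bar Ax_n,h_n\rangle=0$. Since $K$ fixes $x_n$ and $h_n$, this number equals $\langle Ax_n,h_n\rangle$. Hence $\zeta_n\in\mc M$.

By properness, a subsequence converges to some $\zeta_*\in\mc M\cap Y$ with $\pi(\zeta_*)=\pi(\zeta)$. By Theorem~\ref{thm:KN}, $\zeta_*=g\zeta$ for some $g\in G$. Then the principal point $gx$ lies in $\Fix(K)$, a contradiction.

\emph{Submersion.} Let $\zeta=x+ih$ with $(x,h)\in\mc H$. Since $G_x$ fixes $h$, the space $i\g\zeta$ has real dimension $\dim\mc O_x=d-c$. The function $x'+ih'\mapsto\langle Ax',h'\rangle$ vanishes on $\mc M$. Its derivative at $\zeta$ in the direction $iA\zeta=-Ah+iAx$ is $\|Ax\|^2+\|Ah\|^2$. So $i\g\zeta$ meets $T_\zeta\mc M_\pr$ only in $0$, and counting dimensions gives
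\begin{equation}\label{eqn:transverse}
\C^d=T_\zeta\mc M_\pr\oplus i\g\zeta.
\end{equation}
By equivariance under $G_\C$ and under the scalars $e^{i\theta}$, the action map is a submersion everywhere.

\emph{Surjectivity.} The image $G_\C\mc M_\pr$ is thus an open invariant subset of $\Omega$. Let $\zeta\in\Omega$. By Theorem~\ref{thm:KN}, the closure of $G_\C\zeta$ contains a point of $\mc M$. Invariant polynomials take the same values there as at $\zeta$, so this point lies in $\Omega\cap\mc M=\mc M_\pr$. Hence $G_\C\zeta$ meets the open set $G_\C\mc M_\pr$, and so is contained in it. \qed

\subsection{Proof of Theorem~\ref{thm:roots}}

(a) Let $(x,h)\in\mc H$ and $t=a+ib$ with $b\neq0$. The real and imaginary parts of $x-th$ are $x-ah$ and $-bh$, and they span $\spn(x,h)$. By~\eqref{eqn:plane}, $x-th\in\mc M_\pr\subset\Omega$. Some multiple of $\delta$ is non-zero at this point, so $\delta(x-th)\neq0$. Thus $t\mapsto\delta(x-th)$ has only real roots, has degree at most $D$, and is non-zero at $0$. This gives~\eqref{eqn:factor}, where some $\lambda_i$ may be zero.

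(b) A divisor of a power of $\delta$ has only real roots along these lines, by (a). Conversely, a polynomial with the stated properties is non-zero at $x+ih$ for all $(x,h)\in\mc H$. By homogeneity it has no zero on $\mc M_\pr$. By invariance and Proposition~\ref{prop:key} it has no zero on $\Omega$, so it divides a power of $\delta$.

(c) Suppose $e(y)=1$ and let $K=G_y$. The points of $\Fix(K)$ near $y$ lie in the stratum of $y$. By~\eqref{eqn:span}, the restriction of $\pi$ to $\Fix(K)$ has rank $c-1$ at all of them. So the invariant polynomials, restricted to $\Fix(K)$, form an algebra of dimension $c-1$.

Let $\mc A$ be the algebra of polynomials invariant under the identity component $G^0$. It is finitely generated, has dimension $c$, and is integral over the $G$-invariants. The irreducible factors of an element of $\mc A$ lie in $\mc A$, because a connected compact group can neither permute nor rescale them. So $\mc A$ is a unique factorization domain. The elements of $\mc A$ vanishing on $\Fix(K)$ form a prime ideal whose quotient has dimension $c-1$. This ideal has height one, so it has a single generator $\varpi$. It contains $\mc I$, hence $\varpi$ divides $\delta$ and $\delta(y)=0$. By continuity, $\delta$ vanishes on $\mc B$.

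Conversely, suppose $\delta(y)=0$. Choose a principal $x\in H_y$ and put $h=x-y\in H_x$. Then $t=1$ is a root of the non-zero polynomial $\delta(x-th)$. Approximate $(x,h)$ by pairs $(x_n,h_n)$ from Lemma~\ref{lem:generic}. By Hurwitz's theorem, $\delta(x_n-th_n)$ has roots $t_n\to1$, and these are real by (a). The points $x_n-t_nh_n$ are not principal, so they have $e=1$. They converge to $y$, so $y\in\mc B$.

Finally, $\delta$ is homogeneous, so it has a zero in $\R^d$ if and only if $D>0$. \qed

\section{Proof of Theorem~\ref{thm:conservation}}\label{app:conservation}

\subsection{Bounded quotients are conserved}

Let $(x,h)\in\mc H$. The non-principal points form an algebraic set, so all but finitely many points of the line $x+\R h$ are principal. The restriction of $p/\delta^k$ to this line is therefore a rational function that is bounded on $\R$ outside a finite set. By Theorem~\ref{thm:roots}(a) it has no non-real pole. So it is a bounded polynomial, hence constant. This proves (a).

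\subsection{The stabilizer of a class is closed}

Write $x\sim_ny$ if $x$ and $y$ are joined by at most $n$ steps. This relation is symmetric and $G$-invariant. Fix a principal $x_0$ and let $\Lambda$ be its class. For $a\in\R^s$, let $T_a(x):=x-\sum_ja_j\nabla q_j(x)$. Define polynomial maps $\Psi_n\colon(\R^s)^n\to\R^d$ by
$$
\Psi_n(a^1,\dots,a^n):=T_{a^n}\circ\dots\circ T_{a^1}(x_0).
$$
By~\eqref{eqn:span}, the set $\Lambda_n:=\{y:y\sim_nx_0\}$ equals $\operatorname{im}\Psi_n\cap\R^d_\pr$, so it is semialgebraic. The set $\Psi_n^{-1}(\R^d_\pr)$ is Zariski open and contains $0$. Hence $\Lambda_n$ and $\operatorname{im}\Psi_n$ have the same Zariski closure, which is irreducible. These closures increase with $n$, and each strict inclusion raises the dimension. So from some $n_0$ on they all equal the Zariski closure $Z$ of $\Lambda$. In particular, $\dim\Lambda_{n_0}=\dim Z$.

Consider the groups
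$$
W:=\{g\in G:gx_0\sim x_0\},\qquad W':=\{g\in G:gZ=Z\}.
$$
Here $W$ is the stabilizer of $\Lambda$. So $G_{x_0}\subset W\subset W'$, and $W'$ is compact. The set $Z$ contains $H_{x_0}$, and hence $W'H_{x_0}$. Since $H_{x_0}$ is orthogonal to the orbit $W'x_0$ at $x_0$,
$$
\dim Z\geqslant\dim W'x_0+c.
$$

The image of $\pi$ has dimension $c$, and its fibers are orbits. So there is $y\in\Lambda_{n_0}$ with $\dim(\Lambda_{n_0}\cap\mc O_y)\geqslant\dim Z-c$. The semialgebraic set $E:=\{g\in G:gy\in\Lambda_{n_0}\}$ then satisfies
$$
\dim E\geqslant\dim W'x_0+\dim G_y=\dim W',
$$
where we used $\dim G_y=\dim G_{x_0}$. For $g\in E$ we have $gx_0\sim_{n_0}gy\sim_{n_0}x_0$, so $E\subset W$. Thus $E$ has non-empty interior in $W'$. It follows that $W$ is an open subgroup of $W'$, and so is compact.

Finitely many translates $g_jE$ with $g_j\in W$ cover $W$. Hence there is $N_0$ such that $gx_0\sim_{N_0}x_0$ for all $g\in W$. Since $H_{x_0}$ meets every orbit, each principal point is one step from some $gx_0$. So the classes are the sets $g\Lambda$, indexed by $G/W$, and any two points of a class are joined by at most $N:=N_0+2$ steps.

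\subsection{The conserved map is rational}

\emph{Definition of $\Phi$.} Since $W$ is closed, some orthogonal representation $U$ of $G$ contains a unit vector $w$ with stabilizer exactly $W$~\cite[Chapter 0]{Bre}. Put $\Phi(y):=gw$ for $y\in g\Lambda$. This map is equivariant, and its fibers are the classes.

Near a principal $y$, the map $G\times H_y\to\R^d$, $(g,h)\mapsto gh$, is an analytic submersion, and $\Phi(gh)=g\Phi(y)$. So $\Phi$ is real-analytic. By equivariance it is a submersion onto $Gw$. Its graph is
$$
\{(gh,gw):g\in G,\ h\in H_{x_0}\cap\R^d_\pr\},
$$
which is semialgebraic because compact linear groups are algebraic.

\emph{Extension to $\Omega$.} Let $\zeta=x+ih\in\mc M_\pr$. By~\eqref{eqn:plane}, $\Phi$ takes one value on the principal points of $\spn(x,h)$. Call it $\Phi(\zeta)$. This extension is $G$-equivariant. It is real-analytic on $\mc M_\pr$, since it locally equals $\Phi(\operatorname{Re}(e^{i\theta}\zeta))$ for a fixed $\theta$. The group $G_\C$ acts holomorphically on $U\otimes\C$, and we set
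$$
\widetilde\Phi(g\zeta):=g\,\Phi(\zeta),\qquad g\in G_\C,\ \zeta\in\mc M_\pr.
$$

To check that this is well defined, let $\zeta'=ge^{iA}\zeta$ with $\zeta,\zeta'\in\mc M_\pr$, $g\in G$ and $A\in\g$. By~\eqref{eqn:convex}, $A\zeta=0$. So $\zeta'=g\zeta$, and $G$-equivariance gives $A\Phi(\zeta)=0$. Hence $ge^{iA}\Phi(\zeta)=g\Phi(\zeta)=\Phi(\zeta')$, as required. By Proposition~\ref{prop:key}, $\widetilde\Phi$ is defined and real-analytic on all of $\Omega$.

\emph{The extension is holomorphic.} Let $\Phi_\C$ be the holomorphic extension of $\Phi$ to a small complex ball around $x_0$, given by its Taylor series. Take real $x$ close to $x_0$, and small $h\in H_x$ and $A\in\g$. The identity
$$
\Phi_\C\big(e^{tA}(x+th)\big)=e^{tA}\Phi(x)
$$
holds for real $t\in(-2,2)$. Both sides are holomorphic for $|t|<2$, so it holds for $t=i$. By~\eqref{eqn:transverse}, the points $e^{iA}(x+ih)$ fill a neighborhood of $x_0$. Hence $\widetilde\Phi=\Phi_\C$ near $x_0$. The real-analytic map $\bar\partial\widetilde\Phi$ thus vanishes on an open subset of the connected set $\Omega$, and so it vanishes everywhere.

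\emph{The extension is rational.} Let $\varphi$ be a coordinate of $\widetilde\Phi$. Since $\Phi$ is semialgebraic, there is a relation $\sum_{j=0}^rb_j\varphi^j=0$ near $x_0$ in $\R^d$, with polynomials $b_j$, $r\geqslant1$ and $b_r\neq0$. By the identity theorem it holds on $\Omega$. Then $b_r\varphi$ satisfies a monic equation with polynomial coefficients, so $|b_r\varphi|\leqslant C(1+\|\zeta\|)^C$ on $\Omega$ for some $C$. By Riemann's extension theorem and Liouville's theorem, $b_r\varphi$ is a polynomial.

Write $\varphi=u_1/u_2$ in lowest terms. If $u_2$ had a zero in $\Omega$, then $u_1=\varphi u_2$ would vanish on an open piece of an irreducible component of $\{u_2=0\}$, and the two would share a factor. So $u_2$ has no zero on $\Omega$, and it divides a power of $\delta$. For large $k$, the map $p:=\delta^k\Phi$ is therefore polynomial. It is equivariant, and $\|p\|=\delta^k$ because $\|w\|=1$. This proves (b).

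\subsection{Gradient flow}

\begin{lemma}[Endpoint map]\label{lem:endpoint}
Let $x_0$ be principal with class $\Lambda$, and let $n\geqslant N$. Then $\Psi_n$ maps almost every $a$ into $\Lambda$, with rank $\dim\Lambda$. The image of the standard Gaussian measure under $\Psi_n$ has the same null sets as the volume measure of $\Lambda$.
\end{lemma}

\begin{proof}
The class $\Lambda$ is a submanifold, being a fiber of a submersion. The map $\Psi_n$ sends the Zariski open set $\Psi_n^{-1}(\R^d_\pr)$ onto $\Lambda$. By Sard's theorem, almost every point of $\Lambda$ is a regular value. So the rank equals $\dim\Lambda$ somewhere, and therefore off a proper algebraic set. Hence the image measure is absolutely continuous. Each regular value has a preimage, and so has a neighborhood on which the image measure dominates a positive multiple of the volume. This gives absolute continuity in the other direction.
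\end{proof}

We now prove (c). Let $\mc D_x$ be the span at $x$ of the fields $\nabla q_j$ and their iterated brackets. These fields are tangent to the fibers of $\Phi$, so $\mc D_x\subset\ker d\Phi_x$.

By Nagano's theorem~\cite{Nag}, a connected immersed submanifold with tangent spaces $\mc D_x$ passes through any principal $x_0$. It contains every trajectory of $\dot y=\sum_ju_j(t)\nabla q_j(y)$ from $x_0$ with piecewise continuous $u_j$. The segment traced by a short step is such a trajectory, by~\eqref{eqn:plane} and~\eqref{eqn:span}. So the submanifold contains $\Psi_N(a)$ for all small $a$. By Lemma~\ref{lem:endpoint}, it contains an open subset of $\Lambda$. Hence $\dim\mc D_{x_0}=\dim\Lambda$, and $\mc D_{x_0}=\ker d\Phi_{x_0}$.

By the Chow--Rashevskii theorem, a function conserved by the flows of the $\nabla q_j$ on an open set is locally constant on each fiber of $\Phi$ there. Since $\Phi$ is a submersion, it is locally a function of $\Phi$. \qed

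\section{Proofs of the regularization results}\label{app:regularizer}

\subsection{Proof of Theorem~\ref{thm:regularizer}}

(a) By Theorem~\ref{thm:roots}(c), $D>0$. Fix a principal $x$ and a sample $z$, and put $u=\nabla f(x)$ and $v=\nabla L(x,z)$. By~\eqref{eqn:stay} and~\eqref{eqn:factor},
\begin{equation}\label{eqn:rootbound}
|\lambda_i(x,u)|\leqslant\ell,\qquad|\lambda_i(x,v)|\leqslant\ell.
\end{equation}
By~\eqref{eqn:factor} and homogeneity, $\delta(ax-h)=\delta(x)\prod_i(a-\lambda_i(x,h))$ for $h\in H_x$. So Theorem~\ref{thm:lax} gives real symmetric $B,C$ with
$$
\delta(ax+bu+b'v)=\delta(x)\det(aI+bB+b'C).
$$
The eigenvalues of $bB+b'C$ are the numbers $\lambda_i(x,bu+b'v)$. Hence $B$ and $C$ have operator norm at most $\ell$, and $\tr\big((C-B)^2\big)=D\|v-u\|_x^2$.

For $t\in[0,1]$, let $Y_t:=I-\eta((1-t)B+tC)$, so that $0\prec Y_t\preceq2I$. Put
$$
\psi(t):=\log\rho\big(x-\eta((1-t)u+tv)\big)=\log\rho(x)+\frac1D\log\det Y_t.
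$$
With $E_t:=-\eta Y_t^{-1/2}(C-B)Y_t^{-1/2}$, we have $\psi'=\frac1D\tr E_t$ and $\psi''=-\frac1D\tr(E_t^2)$. Computing in an eigenbasis of $Y_t$ gives $\psi''\leqslant-\frac{\eta^2}4\|v-u\|_x^2$. The Cauchy--Schwarz inequality gives $\psi''+(\psi')^2\leqslant0$, so $e^\psi$ is concave. Therefore
$$
\psi(1)\leqslant\psi(0)+\psi'(0)-\frac{\eta^2}8\|v-u\|_x^2,\qquad e^{\psi(1)}\leqslant e^{\psi(0)}\big(1+\psi'(0)\big).
$$
Here $\psi(0)$ does not depend on $z$, and $\psi'(0)=-\eta\langle\nabla\log\rho(x-\eta u),v-u\rangle$ has mean zero. Taking expectations gives~\eqref{eqn:gain}, and~\eqref{eqn:universal} for $R=\rho$.

(b) Let $R$ be a universal regularizer. Since there is no boundary, Lemma~\ref{lem:generic} gives a dense set of $(x,h)\in\mc H$ with $x+\R h\subset\R^d_\pr$. Fix one, and let $y$ be a point of its line. Then $h\in H_y$, so $h=\nabla q(y)$ for an invariant polynomial $q$. Multiply $q$ by a smooth radial cutoff equal to $1$ near $y$, and by a fair random sign. This is an $\ell$-smooth problem for some $\ell$, with $f=0$. By~\eqref{eqn:universal},
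$$
R(y+\eta h)+R(y-\eta h)\leqslant2R(y)\quad\text{for all small }\eta.
$$

It follows that $R$ is concave on the line. Otherwise, after subtracting an affine function, it would vanish at two points and have a negative minimum between them. The inequality would then fail at the last minimizer. A concave function on $\R$ that is bounded below is constant, so $R(x+h)=R(x)$.

By density and continuity, this equality holds for all $(x,h)\in\mc H$ with $x+h$ principal. So $R$ is a conservation law, and is a function of $\Phi$. But $\delta=1$ by Theorem~\ref{thm:roots}(c), so $\Phi$ is a bounded polynomial map and is constant. \qed

\subsection{Proof of Proposition~\ref{prop:volume}}

Give $G$ a bi-invariant metric. The map $G/G_x\to\mc O_x$ has constant Jacobian, equal to the product of the non-zero singular values of $\g\ni A\mapsto Ax$. The volume of $G/G_x$ is the same for all principal $x$. So on $\R^d_\pr$, the function $(\vol\mc O_x)^2$ is a constant times the sum of the squares of the minors of size $d-c$ of this linear map. Call this polynomial $\omega$. It is invariant and homogeneous of degree $2(d-c)$.

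Let $(x,h)\in\mc H$. Since $G_x$ fixes $h$, the rule $Ax\mapsto Ah$ defines a linear map on $T_x\mc O_x$. Write it as $S+J$, where $S$ takes values in $T_x\mc O_x$ and $J$ in $H_x$. The map $S$ is symmetric, because
$$
\langle Ah,A'x\rangle-\langle A'h,Ax\rangle=\langle h,[A',A]x\rangle=0.
$$
Hence
$$
\omega(x+th)=\omega(x)\det\big((I+tS)^2+t^2J^\top J\big).
$$

Let $E\subset T_x\mc O_x$ be the span of the eigenvectors of $S$ that lie in $\ker J$. Both $E$ and its orthogonal complement $E'$ in $T_x\mc O_x$ are preserved by $S$ and by $J^\top J$. The block on $E$ contributes only real roots. The block on $E'$ is positive definite for every real $t$, and so is its leading coefficient $S^2+J^\top J$. It therefore contributes $2\dim E'$ non-real roots.

Thus all roots are real if and only if $J=0$, that is, if and only if $T_h\mc O_h\perp H_x$. This holds for all $(x,h)\in\mc H$ exactly when the action is polar. Theorem~\ref{thm:roots}(b) now gives the stated equivalence. The proof of Theorem~\ref{thm:regularizer}(a) used only that $\delta$ is homogeneous of positive degree, is positive on $\R^d_\pr$, and has real roots along horizontal lines. So in the polar case it applies to $\omega$. \qed

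\subsection{Proof of Corollary~\ref{cor:collapse}}

We first show that $\dist(x,\mc B)\leqslant\rho(x)$ for principal $x$. Since $H_x$ meets every orbit, it contains a unit vector $h$ with $\delta(h)=1$. Comparing leading coefficients in~\eqref{eqn:factor} gives $\prod_i\lambda_i(x,h)=1/\delta(x)$. So some $|\lambda_i|$ is at least $1/\rho(x)$. The point $x-h/\lambda_i$ lies in $\mc B$ by Theorem~\ref{thm:roots}(c), and the bound follows.

By~\eqref{eqn:stay}, all iterates are principal. Put $v_n=\nabla L(x_n,z_n)$. For $|a|<1$ we have $\log(1-a)\leqslant-a-a^2/4$. Together with~\eqref{eqn:factor}, \eqref{eqn:derivatives} and~\eqref{eqn:rootbound}, this gives
$$
\log\rho(x_{n+1})-\log\rho(x_n)\leqslant-\eta\langle\nabla\log\rho(x_n),v_n\rangle-\frac{\eta^2}4\|v_n\|_{x_n}^2.
$$
The right side is at most $5/4$ in absolute value. Its conditional mean given the past is at most $-\eta\tau(x_n)-\frac{\eta^2}4\sigma^2(x_n)$. The strong law for bounded martingale differences gives the first claim.

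Now suppose $f+\frac\kappa2\|\cdot\|^2$ is convex, and let $\lambda<-\kappa$. The equivariant map $x\mapsto x-\nabla f(x)/\lambda$ is strongly monotone, hence injective, so it preserves $\R^d_\pr$. Thus $\lambda$ is not one of the $\lambda_i(x,\nabla f(x))$. By~\eqref{eqn:derivatives}, $\tau\geqslant-\kappa$, and the last claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:ergodic}}

The chain stays in the class of $x_0$. By~\eqref{eqn:span}, its transition law from $x$ has the same null sets as the law of $T_a(x)$ for Gaussian $a$. By induction and Lemma~\ref{lem:endpoint}, for $n\geqslant N$ the $n$-step laws from all points of one class have the same null sets. Doob's theorem, in the form proved in~\cite{KS}, then applies. It states that if such a chain has a stationary distribution, then this distribution is unique, and the law converges to it in total variation from every starting point.

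It remains to find a stationary distribution on each class. Choose a measurable map $\gamma\colon Gw\to G$ with $\gamma(u)u=w$. Since $\Phi$ is conserved and the kernel commutes with $G$, the map $x\mapsto\gamma(\Phi(x))x$ sends the given stationary distribution to a stationary distribution $\nu_w$ on $\{\Phi=w\}$. Its translates $\nu_{gw}:=g_*\nu_w$ are stationary on the other classes, and are well defined by uniqueness.

Convergence from a general initial law follows by dominated convergence. The limit is invariant if the law of $\Phi(x_0)$ is. The converse holds because $\Phi$ pushes the limit forward to the law of $\Phi(x_0)$. \qed

\section{Proofs for examples}\label{app:examples}

\subsection{Radial and spectral losses}

In the radial case, $\mc I$ is generated by $\|x\|^2$ and $H_x=\R x$. In the spectral case, the principal points are the matrices with distinct eigenvalues. A symmetric polynomial that vanishes whenever two variables coincide is divisible by $\prod_{i<j}(\mu_i-\mu_j)^2$, so this product generates $\mc I$. The horizontal space at a principal matrix consists of the symmetric matrices that commute with it. This identifies the classes. The volumes are computed in~\cite{MSV}.

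\subsection{Real and complex factorizations}

The stabilizer of $X\in\R^{m\times r}$ is conjugate to $O(r-\operatorname{rank}X)$. The matrices of rank $j$ give a stratum of dimension $jm-j(j-1)/2$ in the orbit space. If $r<m$, the largest non-principal stratum therefore has $e=m-r+1\geqslant2$.

If $r\geqslant m$, the invariant polynomials are the polynomials in $XX^\top$, which ranges over all positive semidefinite matrices. The singular ones are Zariski dense in the irreducible hypersurface $\{\det=0\}$ of symmetric matrices. So $\det(XX^\top)$ generates $\mc I$. The formula for $\|SX\|_X$ follows from $\delta(X-tSX)=\delta(X)\det(I-tS)^2$. Steps between principal points multiply $X$ on the left by invertible symmetric matrices, and these generate $GL_m(\R)$. So the class of $X$ is determined by its row space.

In Example~\ref{ex:phase}, the same argument shows that $\det(XX^*)$ generates $\mc I$, and that steps multiply $X$ by invertible Hermitian matrices. Their products are exactly the invertible matrices with real determinant~\cite{Rad}. This identifies $\Phi$.

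\subsection{The linear recurrent model}

Let $\Delta:=\det[v,Mv,\dots,M^{m-1}v]$. An element of the stabilizer of $(M,v)$ fixes every $M^jv$, so the stabilizer is trivial when $\Delta\neq0$. When $\Delta=0$, it contains the orthogonal reflection in the span of these vectors. Hence the non-principal set is $\{\Delta=0\}$, and $\Delta^2\in\mc I$.

We claim that $\Delta$ is irreducible. This is clear for $m=1$, so let $m\geqslant2$. Every factor of $\Delta$ is $SO(m)$-invariant, so it is determined by its restriction to diagonal $M$. There
$$
\Delta=\prod_iv_i\prod_{i<j}(\mu_j-\mu_i).
$$
Signed permutation matrices of determinant one permute the $v_i$ transitively up to sign, and likewise the differences $\mu_j-\mu_i$. So in a proper factorization, one factor would restrict to a constant times $\prod_{i<j}(\mu_j-\mu_i)$. A signed transposition reverses the sign of this product, which contradicts invariance.

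Since $\Delta$ is irreducible and changes sign, it divides every polynomial vanishing on its real zero set. So $\Delta$ divides $\delta$, and $\delta$ divides $\Delta^2$. As $\delta\geqslant0$, we get $\delta\propto\Delta^2$. For the same reason, a bounded quotient $p/\Delta^{2k}$ is a polynomial, hence constant. By Theorem~\ref{thm:conservation}, all conservation laws are constant.

\end{document}
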